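\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{\sc Theorem}[section]
\newtheorem{lemm}{\sc Lemma}[section]
\newtheorem{prop}{\sc Proposition}[section]
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}

\begin{document}
\title{\bf Estimating a known link in generalized linear models:
a counterexample and a short proof of the corrected limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Feng (2010) estimate the direction of the parameter of a generalized
linear model after replacing the known link by a local linear fit. Their main
theorem gives a limiting variance that can lie below the information bound.
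We show that the theorem is false as stated. In a Gaussian linear model
satisfying all its hypotheses, it gives the variance $3/4$, while the true
value is $3$. In a second example the estimator is not root-$n$ consistent.
We prove a corrected theorem for the same estimator over the whole original
range of bandwidths, adding a nonsingularity condition and a mild tail
condition on the kernel. The proof is short and self-contained. It moves the
smoother from the responses to the weights, so the fitted link is never
differentiated and no convergence rate for it is needed. The correct variance
is never smaller than that of the classical quasi-likelihood.
\end{abstract}

\section{Introduction}

Estimators of a regression parameter are commonly compared through their
limiting variances, with the inverse Fisher information as the benchmark.
Consider the generalized linear model
\begin{equation}\label{model}
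Y=g(\beta_0^TX)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad
\var(\varepsilon|X)=v(X),
\end{equation}
where $g$ and $v$ are known, $0\ne\beta_0\in\mathbb R^p$ and $p\ge2$. The data
are independent copies $(x_i,y_i)$, $1\le i\le n$, of $(X,Y)$. The
quasi-likelihood of Wedderburn (1974) is optimal among estimating equations
linear in the responses (McCullagh 1983).

Zhu and Feng (2010), hereafter ZF, proposed to improve on it. They write
$\beta_0=\alpha_0\gamma_0$ with $\alpha_0=\|\beta_0\|$, and estimate
$\gamma_0$ from the residuals of a nonparametric regression of $Y$ on
$\gamma^TX$. Their main result, Theorem~4.1, asserts that
\begin{equation}\label{claim}
\sqrt n(\hat\gamma-\gamma_0)\law N(0,\Sigma_{ZF}),\qquad
\Sigma_{ZF}=J\tilde V^{-1}Q_1\tilde V^{-1}J^T/\alpha_0^2,
\end{equation}
with matrices that we recall in Section~2. Their limit theorems for
$\beta_0$ are deduced from it.

However, (\ref{claim}) is false, so it has no proof at its stated strength.
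The matrix $\tilde V$ must be replaced by a conditionally centered matrix $D$,
and a bias of order $h^2$, where $h$ is the bandwidth, must be subtracted. We
give a counterexample for each defect and a simple proof of the corrected
statement. That statement yields (\ref{claim}) when the weights of the
estimating equation have conditional mean zero given $\gamma_0^TX$. Our
hypotheses are compared with those of ZF in Remark~\ref{compare}.

Both corrections have precedents. Conditional centering appears in the
single-index theory of Ichimura (1993) and H\"ardle, Hall and Ichimura (1993),
and in the sandwich variance of Balabdaoui, Groeneboom and Hendrickx (2019).
The closest result is that of Cui, H\"ardle and Zhu (2011), who treat an
equation with explicitly centered weights. Their Proposition~1(iii) finds the
correct derivative of the fitted link with respect to the direction when
$nh^3\to\infty$. The argument of ZF follows Wang, Xue, Zhu and Chong (2010),
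whose own efficiency claim was withdrawn by Li, Yang, Wang, Xue and Zhu
(2011). We know of no published correction to ZF. Our use of the smoother
matrix and its transpose comes from partial linear models, where a bias of the
same kind is known (Rice 1986; Speckman 1988). The contribution here consists
of the examples and of a proof in which one entrywise bound on that matrix
controls all dependence on the unknown direction.

Section~2 explains the idea, and Section~3 defines the estimators. The results
are stated in Section~4 and discussed in Section~5. Conditions and proofs are
in Section~6, the Appendix.

\section{Motivation of the proof}

\subsection{The quasi-likelihood benchmark}

Put
\[
G(\beta)=\sum_{i=1}^n\{y_i-g(\beta^Tx_i)\}\frac{g'(\beta^Tx_i)x_i}{v(x_i)},
\qquad s=\frac{\varepsilon g'(\beta_0^TX)X}{v(X)},\qquad V=\var(s).
\]
A bar will denote a sample mean. Under the conditions in the Appendix, the
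derivative of a summand of $G$ is continuous in $\beta$, and near $\beta_0$ it
is dominated by the integrable variable $C(1+|\varepsilon|)\|X\|/v(X)$. The
law of large numbers therefore gives, for every consistent $\tilde\beta$,
\begin{equation}\label{ql}
n^{-1}G(\tilde\beta)=\bar s-\{V+o_p(1)\}(\tilde\beta-\beta_0).
\end{equation}
Thus a consistent root $\hat\beta_I$ of $G$ satisfies
$\hat\beta_I-\beta_0=V^{-1}\bar s+o_p(n^{-1/2})$. Its direction has limiting
variance
\[
\Sigma_{QL}=\Pi V^{-1}\Pi/\alpha_0^2,\qquad \Pi=I-\gamma_0\gamma_0^T.
\]

\subsection{Motivation: smoothing the weights}

Let $\gamma(\theta)$, $\theta\in\mathbb R^{p-1}$, be a smooth local chart of
the unit sphere with $\gamma(\theta_0)=\gamma_0$ and Jacobian $J(\theta)$. The
columns of $J=J(\theta_0)$ form a basis of $\gamma_0^\perp$. Write
$Z=\gamma_0^TX$, $m(z)=g(\alpha_0z)$ and
\[
q=g'(\beta_0^TX)J^TX,\qquad b=q/v(X),\qquad a(Z)=E(b|Z),\qquad \eta=b-a(Z).
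\]
A subscript $i$ denotes the value at observation $i$. The relevant matrices are
\[
\tilde V=E(bq^T),\qquad D=E(\eta q^T),\qquad Q_1=E\{v(X)\eta\eta^T\}.
\]

If $S$ is the matrix of a linear smoother, a weighted sum of its residuals can
be rearranged as
\begin{equation}\label{transpose}
\sum_ib_i\Big(y_i-\sum_jS_{ij}y_j\Big)=\sum_jd_jy_j,\qquad
d_j=b_j-\sum_iS_{ij}b_i.
\end{equation}
We expand only the true regression function:
\begin{equation}\label{taylor}
y_j=\varepsilon_j+m(\gamma(\theta)^Tx_j)-\alpha_0q_j^T(\theta-\theta_0)
+O(\|\theta-\theta_0\|^2).
\end{equation}
Smoothing $b$ against $Z$ estimates $a(Z)$, so $d_j$ is close to $\eta_j$. The
first term of (\ref{taylor}) then produces the variance $Q_1$, the second the
smoothing bias, and the third the slope $\alpha_0D$. The same centered weights
multiply the noise and the slope, whereas (\ref{claim}) centers them only in
the noise. The Appendix makes this outline rigorous.

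\section{Two-stage estimation procedures}

\subsection{The plug-in smoother}

Let $K$ be a kernel, $\mu_2=\int u^2K(u)\,du$ and $\psi(u)=(1,u)^T$. Given
$\theta$, put $u_{ij}=\gamma(\theta)^T(x_j-x_i)/h$ and
\begin{equation}\label{smoother}
M_i=\frac1{nh}\sum_j\psi(u_{ij})\psi(u_{ij})^TK(u_{ij}),\qquad
S_{ij}=\frac1{nh}(1,0)M_i^{-1}\psi(u_{ij})K(u_{ij}).
\end{equation}
The local linear fit at $\gamma(\theta)^Tx_i$ is $\sum_jS_{ij}y_j$. By
construction,
\begin{equation}\label{reproduce}
\sum_jS_{ij}=1,\qquad \sum_jS_{ij}u_{ij}=0.
\end{equation}

\subsection{The estimators}

The estimating function of ZF is
\[
SG(\alpha,\theta)=\sum_i\Big(y_i-\sum_jS_{ij}y_j\Big)
g'(\alpha\gamma(\theta)^Tx_i)J(\theta)^Tx_i/v(x_i).
\]
With $\hat\alpha=\|\hat\beta_I\|$, solve $SG(\hat\alpha,\hat\theta)=0$ and set
$\hat\gamma=\gamma(\hat\theta)$. {\bf Procedure 1} returns
$\hat\alpha\hat\gamma$. {\bf Procedure 2} returns $\hat\alpha_F\hat\gamma$,
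where $\hat\alpha_F$ is a consistent root of
$\hat\gamma^TG(\alpha\hat\gamma)=0$.

ZF also define a trimming indicator, which they set equal to one in their
theorems (their Remark~4.1). We do the same. The indicator is that of
$\det M_i>c_0$ at the initial direction. By Lemma~\ref{L1}, for small $c_0$ it
does equal one for every $i$, with probability tending to one.

\section{Main results}

Fix a sequence $\lambda=\lambda_n>0$ such that
\begin{equation}\label{window}
n^{-1/2}+h^2=o(\lambda),\qquad \lambda^2/h=o(n^{-1/2}).
\end{equation}
Such a sequence exists precisely when $nh^2\to\infty$ and $nh^6\to0$. With
probability tending to one, the ball of radius $\lambda$ about $\theta_0$
contains the root-$n$ neighborhood in which ZF look for a solution.

\begin{theo}\label{T1}
Assume conditions {\rm A1--A6} of the Appendix, and let $\hat\alpha$ be any
estimator with $\hat\alpha-\alpha_0=O_p(n^{-1/2})$. With probability tending
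to one, $SG(\hat\alpha,\theta)=0$ has a root in
$\|\theta-\theta_0\|\le\lambda$. Every choice $\hat\theta$ of such a root
satisfies
\begin{equation}\label{linear}
\hat\gamma-\gamma_0=h^2\tau_n+\frac1{n\alpha_0}\sum_{i=1}^n
JD^{-1}\eta_i\varepsilon_i+o_p(n^{-1/2}),
\end{equation}
where $\tau_n$ is a function of $x_1,\dots,x_n$ that converges in probability
to
\[
\tau=-\tfrac12\mu_2\alpha_0JD^{-1}E\{g''(\beta_0^TX)a(Z)\}.
\]
Consequently
\[
\sqrt n(\hat\gamma-\gamma_0-h^2\tau_n)\law N(0,\Sigma),\qquad
\Sigma=JD^{-1}Q_1(D^{-1})^TJ^T/\alpha_0^2.
\]
The term $h^2\tau_n$ can be omitted if $nh^4\to0$, if $g$ is affine, or if
$a(Z)=0$ almost surely.
\end{theo}

We next compare the three variances.

\begin{prop}\label{P1}
Under the conditions of Theorem~\ref{T1}, $\Sigma\ge\Sigma_{QL}$. If $a(Z)=0$
almost surely, then {\rm(\ref{claim})} holds. If $v(X)$ is a function of $Z$,
this is the only case in which $\Sigma=\Sigma_{ZF}$.
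\end{prop}

Under our conditions, then, (\ref{claim}) fails whenever it promises a strict
gain over the quasi-likelihood for some linear contrast. For an explicit
example some care is needed, because ZF require the densities of $X$ and of
its projections to be bounded away from zero on their compact supports.
Archimedes' theorem on the sphere supplies such a design.

\begin{theo}\label{T2}
Let $(U_1,U_2,U_3)$ be uniform on the unit sphere of $\mathbb R^3$, and let
$\varepsilon\sim N(0,1)$ be independent of it. Take
\[
X=(U_1,\,U_1+U_2)^T,\quad \beta_0=(1,0)^T,\quad
\gamma(\theta)=(\sqrt{1-\theta^2},\,\theta)^T,\quad
K(u)=\tfrac34(1-u^2)_+.
\]
In each of the following cases, all hypotheses of Theorem~4.1 of ZF hold, and
{\rm(\ref{claim})} fails for every choice of roots.
\begin{enumerate}
\item $g(z)=z$, with any bandwidth allowed by ZF. The roots in
Theorem~\ref{T1} satisfy $\sqrt n\,\hat\theta\law N(0,3)$, whereas
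{\rm(\ref{claim})} gives $N(0,3/4)$.
\item $g(z)=z+z^2/4$ and $h=n^{-1/5}$. The roots in Theorem~\ref{T1} satisfy
$n^{2/5}\hat\theta\to-1/42$ in probability.
\end{enumerate}
\end{theo}

\begin{rema}
The failure in case 1 can be confirmed without Theorem~\ref{T1}. Let
$\beta_0=\gamma(\theta)$ vary. This is a smooth Gaussian family with Fisher
information $\tilde V(\theta)$, and the hypotheses of ZF hold for each
$\theta$ near $0$. In such a family, if
$\sqrt n(T_n-\theta)\law N(0,\sigma^2(\theta))$ for every $\theta$ in an
interval, then $\sigma^2\ge1/\tilde V$ almost everywhere on it (Le Cam's
theorem; see Bahadur 1964). At $\theta=0$ the claimed variance
$Q_1/\tilde V^2$ is $3/4$ and $1/\tilde V$ is $3/2$. By continuity, the claim
violates the bound on a whole interval.
\end{rema}

Theorems 4.2 and 4.3 of ZF each imply (\ref{claim}) by the delta method, so
they fail as well. Their corrected form follows.

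\begin{theo}\label{T3}
Assume the conditions of Theorem~\ref{T1} and $h^2\tau_n=o_p(n^{-1/2})$. Put
$\Gamma=\alpha_0^2(\Sigma-\Sigma_{QL})\ge0$ and
$B=I-\gamma_0\gamma_0^TV/(\gamma_0^TV\gamma_0)$. For Procedures 1 and 2
respectively,
\begin{align*}
\sqrt n(\hat\alpha\hat\gamma-\beta_0)&\law N(0,V^{-1}+\Gamma),\\
\sqrt n(\hat\alpha_F\hat\gamma-\beta_0)&\law N(0,V^{-1}+B\Gamma B^T).
\end{align*}
\end{theo}

\section{Further discussions}

1. Both errors of ZF occur in the proof of their Lemma~6.5. In the term $R_3$,
the fit $\hat g(\gamma^Tx;\gamma,h)$ is differentiated only in its first
argument. Changing $\gamma$ also moves the indices of all the other
observations, and this turns $\tilde V$ into $D$. In the term $R_4$, the
second moment of a sum of smoothing biases is bounded by a constant times the
sum of their second moments. The biases are not centered, and the omitted
cross terms account for $h^2\tau$.

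2. The proof below needs no uniform rate for the fitted link, no estimate of
its derivative and no fourth moment of the error. Avoiding the derivative also
lets it cover bandwidths between $n^{-1/2}$ and $n^{-1/3}$, which ZF allow but
the derivative result of Cui, H\"ardle and Zhu (2011) does not reach. Beyond
elementary probability and the classical limit theorems, it uses only
Brouwer's fixed point theorem and Kolmogorov's bound
$\sup|F_n-F|=O_p(n^{-1/2})$ for an empirical distribution function.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Conditions}

\begin{description}
\item[A1.] $X$ is bounded. The support $\mathcal T$ of $Z$ is a finite union
of compact intervals, and $Z$ has a density $f$ that is continuous and
positive on $\mathcal T$.
\item[A2.] $g$ is twice continuously differentiable, $E\{X/v(X)|Z=z\}$ is
continuous on $\mathcal T$, and $E\{\|X\|^2/v(X)^2|Z\}$ is bounded.
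\item[A3.] $K$ is a symmetric Lipschitz probability density with
$K(u)+|K'(u)|\le C(1+|u|)^{-5}$ almost everywhere.
\item[A4.] Model (\ref{model}) holds with $v$ positive and bounded.
\item[A5.] $nh^2\to\infty$ and $nh^6\to0$.
\item[A6.] $V$ and $D$ are nonsingular.
\end{description}

\begin{rema}\label{compare}
Conditions A1, A2 and A4 correspond to C1, C2 and C4 of ZF together with their
lower bound on the density. We have made explicit that $\mathcal T$ consists
of intervals and that $v$ is bounded; ZF do not state these points, but their
kernel calculations presuppose such regularity. We relax their Lipschitz
conditions on the design to continuity, and drop the fourth moment and all
assumptions on the densities of $X$ and of other projections. Condition A5
contains their range C5, which is $h\to0$, $nh^2/\log^2n\to\infty$ and
$nh^5=O(1)$.

There are two further additions. First, $D$ must be invertible for $\Sigma$ to
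be defined. Second, ZF ask only for a finite second moment of the Lipschitz
kernel, although their proof uses a third. The decay in A3 holds for all
compactly supported Lipschitz kernels and for the Gaussian kernel. We make no
claim for kernels that violate it. The examples of Theorem~\ref{T2} satisfy
both sets of conditions.
\end{rema}

\subsection{Proofs}

Write $(\alpha,\theta)=(\alpha_0,\theta_0)+\lambda t$ with $t\in[-1,1]^p$, and
$z_i(t)=\gamma(\theta)^Tx_i$. From now on we display dependence on $t$, and
{\em an omitted argument means $t=0$}. The symbol $\Lip$ denotes the Lipschitz
constant in $t$. Constants $c,C>0$ do not depend on $n,i,j,t$, and $n$ is
large. For an array $\phi=(\phi_i)$ put
$\|\phi\|_n^2=n^{-1}\sum_i\|\phi_i\|^2$. By (\ref{window}),
\begin{equation}\label{rates}
\rho:=\lambda/h\to0,\qquad \lambda^2+\rho\lambda+\rho h^2=o(n^{-1/2}).
\end{equation}

Let $F$ and $F_n$ be the true and empirical distribution functions of $Z$. We
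work throughout on the event $\sup|F_n-F|\le\lambda$. It depends only on
$z_1,\dots,z_n$, and its probability tends to one. If $\phi$ is absolutely
continuous and $\phi,\phi'$ are integrable, integration by parts against
$F_n-F$ (a device of Nadaraya 1965) gives
\begin{equation}\label{parts}
\Big|\frac1{nh}\sum_j\phi(u_{ij})-\int\phi(u)f(z_i+hu)\,du\Big|
\le\rho\int|\phi'(u)|\,du.
\end{equation}
Set $k_{ij}=1+|u_{ij}|$ and $P_{ij}=(nh)^{-1}k_{ij}^{-2}$. The matrix $P$ is
symmetric, so (\ref{parts}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{P}
\sum_jP_{ij}=\sum_jP_{ji}\le C,\qquad \|P\phi\|_n\le C\|\phi\|_n.
\end{equation}

\begin{lemm}\label{L1}
We have $M_i(t)\ge cI$ and
\begin{equation}\label{entry}
|S_{ij}(t)|\le Ck_{ij}^{-2}P_{ij},\qquad
\Lip S_{ij}\le C\rho k_{ij}^{-2}P_{ij}.
\end{equation}
Uniformly over $j$, and over $z_i$ in a fixed compact subset of the interior
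of $\mathcal T$,
\begin{equation}\label{interior}
S_{ij}=\frac{K(u_{ij})}{nhf(z_i)}+o(1)k_{ij}^{-2}P_{ij}.
\end{equation}
\end{lemm}

\begin{proof}
As $X$ is bounded, $\Lip u_{ij}\le C\rho$, and hence
$k_{ij}/2\le1+|u_{ij}(t)|\le2k_{ij}$. By A3, for $l=0,1,2$ the function
$u_{ij}(t)^lK(u_{ij}(t))$ is bounded by $Ck_{ij}^{l-5}$ and has Lipschitz
constant at most $C\rho k_{ij}^{l-5}$. Thus $\Lip M_i\le C\rho$ by (\ref{P}),
and (\ref{parts}) gives
\[
M_i(t)=\int\psi(u)\psi(u)^TK(u)f(z_i+hu)\,du+O(\rho).
\]
Choose $u_0$ with $\int_0^{u_0}K>0$. For small $h$, one of the two intervals
$z_i\pm h[0,u_0]$ lies in $\mathcal T$, where $f\ge c$. The integral of
$\psi\psi^TK$ over either of $\pm[0,u_0]$ is positive definite. Therefore
$M_i(t)\ge cI$ and $\Lip M_i^{-1}\le C\rho$, and (\ref{entry}) follows from
(\ref{smoother}). On a compact subset of the interior, dominated convergence
gives $M_i=f(z_i)\operatorname{diag}(1,\mu_2)+o(1)$ uniformly. This proves
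(\ref{interior}).
\end{proof}

\begin{lemm}\label{L2}
Let $r_i(t)=\sum_jS_{ij}(t)m(z_j(t))-m(z_i(t))$. Then $|r_i(t)|\le Ch^2$ and
$\Lip r_i\le C\rho h^2$. With $a_i=a(z_i)$ and $m_i''=m''(z_i)$,
\[
\|h^{-2}r-\tfrac12\mu_2m''\|_n=o_p(1),\qquad \|S^Tb-a\|_n=o_p(1).
\]
\end{lemm}

\begin{proof}
Let $H(z,z')=m(z')-m(z)-m'(z)(z'-z)$. On bounded sets, $|H|\le C|z'-z|^2$ and
$\|\nabla H\|\le C|z'-z|$. So $H_{ij}(t)=H(z_i(t),z_j(t))$ satisfies
\[
|H_{ij}(t)|\le Ch^2k_{ij}^2,\qquad
\Lip H_{ij}\le Chk_{ij}\lambda\le C\rho h^2k_{ij}^2.
\]
By (\ref{reproduce}), $r_i(t)=\sum_jS_{ij}(t)H_{ij}(t)$. The two bounds on
$r_i$ now follow from (\ref{P}) and (\ref{entry}).

The function $a$ is continuous on $\mathcal T$ by A2. Hence in both sums
$h^{-2}r_i=\sum_jS_{ij}h^{-2}H_{ij}$ and $(S^Ta)_i=\sum_jS_{ji}a_j$ the $j$th
term is $O(P_{ij})$. In particular both sums are bounded. Terms with
$|z_j-z_i|>h^{1/3}$ have $P_{ij}\le h^{1/3}/n$, and contribute $o(1)$ in
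total. Let $z_i$ lie in a compact subset $\mathcal T'$ of the interior of
$\mathcal T$. In the remaining terms, (\ref{interior}) applies to both
$S_{ij}$ and $S_{ji}$, and
\[
h^{-2}H_{ij}=u_{ij}^2\{\tfrac12m_i''+o(1)\},\qquad
a_j/f(z_j)=a_i/f(z_i)+o(1).
\]
By (\ref{parts}) and the symmetry of $K$, uniformly for $z_i\in\mathcal T'$,
\begin{align*}
h^{-2}r_i&=\frac{m_i''}{2nhf(z_i)}\sum_ju_{ij}^2K(u_{ij})+o(1)
=\tfrac12\mu_2m_i''+o(1),\\
(S^Ta)_i&=\frac{a_i}{nhf(z_i)}\sum_jK(u_{ij})+o(1)=a_i+o(1).
\end{align*}
The proportion of the $z_i$ outside $\mathcal T'$ tends to
$\Pr(Z\notin\mathcal T')$, which can be made arbitrarily small. By
boundedness, both approximations hold in $\|\cdot\|_n$, in probability.

It remains to treat $S^Tb-S^Ta=S^T\eta$. Given $z_1,\dots,z_n$, the $\eta_i$
are independent and centered, with bounded second moments. The conditional
mean of $\|S^T\eta\|_n^2$ is therefore at most
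$Cn^{-1}\sum_{i,j}S_{ij}^2\le C/(nh)\to0$.
\end{proof}

The next lemma is the standard symmetrization and chaining bound (Dudley 1967;
Jain and Marcus 1975). We include a proof for completeness.

\begin{lemm}\label{L3}
Let $\varepsilon_j$ be independent and centered, with variances at most
$\sigma^2$. Let $\phi_j$ be nonrandom real functions on $[-1,1]^p$ with
$\phi_j(0)=0$ and $\Lip\phi_j\le L_j$. Then, with $C_p$ depending only on $p$,
\[
E\sup_t\Big|\sum_j\varepsilon_j\phi_j(t)\Big|
\le C_p\,\sigma\Big(\sum_jL_j^2\Big)^{1/2}.
\]
\end{lemm}

\begin{proof}
Take an independent copy $(\varepsilon_j')$ and independent random signs
$(\omega_j)$. By Jensen's inequality and symmetry, it suffices to bound
$E\sup|T|$ for $T(t)=\sum_j\omega_j(\varepsilon_j-\varepsilon_j')\phi_j(t)$.
Condition on $\varepsilon,\varepsilon'$ and put
$\Lambda^2=\sum_j(\varepsilon_j-\varepsilon_j')^2L_j^2$. Since
$\cosh x\le e^{x^2/2}$, an increment $\Delta$ of $T$ over a distance at most
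$\delta$ satisfies $Ee^{x\Delta}\le e^{x^2\Lambda^2\delta^2/2}$. For $N$ such
increments, Jensen's inequality gives
$e^{xE\max|\Delta|}\le2Ne^{x^2\Lambda^2\delta^2/2}$ for all $x>0$, so
$E\max|\Delta|\le\Lambda\delta\sqrt{2\log(2N)}$.

Round the coordinates of $t$ toward zero to multiples of $2^{1-k}$, and call
the result $t^{(k)}$. Then $t^{(0)}=0$ and
$T(t)=\sum_{k\ge1}\{T(t^{(k)})-T(t^{(k-1)})\}$. At level $k$ there are at most
$(2^k+1)^p$ increments, with $\delta=\sqrt p\,2^{1-k}$. Summing over $k$
bounds the conditional mean of $\sup|T|$ by a constant times $\Lambda$.
Finally, $E\Lambda^2\le2\sigma^2\sum_jL_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Put
\[
b_i(t)=g'(\alpha z_i(t))J(\theta)^Tx_i/v(x_i),\qquad
d_j(t)=b_j(t)-\sum_iS_{ij}(t)b_i(t).
\]
Let $w_i=\|x_i\|/v(x_i)$ and $W=w+Pw$. Then $\|W\|_n=O_p(1)$ by A2 and
(\ref{P}). Since $\|b_i(t)\|\le Cw_i$ and
$\Lip b_i\le C\lambda w_i\le C\rho w_i$, Lemmas \ref{L1} and \ref{L2} give
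\begin{equation}\label{weights}
\|d_j(t)\|\le CW_j,\qquad \Lip d_j\le C\rho W_j,\qquad \|d-\eta\|_n=o_p(1).
\end{equation}
As in (\ref{transpose}), $SG=\sum_jd_j(t)y_j$. Insert (\ref{taylor}) and use
$\sum_jd_j(t)m(z_j(t))=-\sum_ib_i(t)r_i(t)$ to obtain
\[
\frac{SG}n=\frac1n\sum_jd_j(t)\varepsilon_j-\frac1n\sum_ib_i(t)r_i(t)
-\frac{\alpha_0}n\sum_jd_j(t)q_j^T(\theta-\theta_0)+O_p(\lambda^2).
\]
Here and below, remainders are uniform in $t$.

{\em Noise.} Condition on $x_1,\dots,x_n$. Apply Lemma~\ref{L3} to each
coordinate of $d_j(t)-d_j$, and a variance bound to $d_j-\eta_j$. By
(\ref{weights}),
\[
E\Big[\sup_t\Big\|\frac1{\sqrt n}\sum_j\{d_j(t)-\eta_j\}\varepsilon_j\Big\|
\;\Big|\;x_1,\dots,x_n\Big]\le C\rho\|W\|_n+C\|d-\eta\|_n=o_p(1).
\]

{\em Bias.} By Lemma~\ref{L2},
\[
\frac1n\sum_ib_i(t)r_i(t)=h^2\kappa_n+\frac1n\sum_i\eta_ir_i+O_p(\rho h^2),
\qquad \kappa_n=\frac1{nh^2}\sum_ia_ir_i,
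\]
and $\kappa_n\to\frac12\mu_2E\{a(Z)m''(Z)\}$ in probability. Given
$z_1,\dots,z_n$, the sum $n^{-1}\sum_i\eta_ir_i$ has second moment
$O(h^4/n)$, so it is $o_p(n^{-1/2})$.

{\em Slope.} The $q_j$ are bounded. By (\ref{weights}) and the law of large
numbers,
\[
\frac1n\sum_jd_j(t)q_j^T=D_n+O_p(\rho),\qquad
D_n=\frac1n\sum_jd_jq_j^T=D+o_p(1).
\]

In view of (\ref{rates}), these estimates yield
\begin{equation}\label{expansion}
\frac1nSG(\alpha,\theta)=\frac1n\sum_j\eta_j\varepsilon_j-h^2\kappa_n
-\alpha_0D_n(\theta-\theta_0)+o_p(n^{-1/2}).
\end{equation}
By uniformity we may put $\alpha=\hat\alpha$. On the ball
$\|\theta-\theta_0\|\le\lambda$, the continuous map
$\theta\mapsto\theta+(n\alpha_0D_n)^{-1}SG(\hat\alpha,\theta)$ then stays
within $O_p(n^{-1/2}+h^2)=o_p(\lambda)$ of $\theta_0$. With probability
tending to one it maps the ball into itself, and Brouwer's theorem gives a
fixed point, which is a root.

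At any root in the ball, solve (\ref{expansion}) for $\hat\theta-\theta_0$ and
use $\hat\gamma-\gamma_0=J(\hat\theta-\theta_0)+O(\lambda^2)$. This gives
(\ref{linear}) with $\tau_n=-JD_n^{-1}\kappa_n/\alpha_0$, taken to be zero
when undefined. Since $m''(z)=\alpha_0^2g''(\alpha_0z)$, its limit is $\tau$.
The central limit theorem gives the normal limit. Finally, $\kappa_n=0$ if $g$
is affine or $a(Z)=0$, and $\sqrt nh^2\tau_n=o_p(1)$ if $nh^4\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
We use the usual projection argument for estimating functions. Let
$\xi=JD^{-1}\eta\varepsilon$, so that $\var(\xi)=\alpha_0^2\Sigma$. The matrix
\[
E(\xi s^T)=JD^{-1}E\{\eta g'(\alpha_0Z)X^T\}
\]
annihilates $\gamma_0$, because $E(\eta|Z)=0$. It fixes the columns of $J$, by
the definition of $D$. Hence it equals $\Pi$. It follows that
$e=\xi-\Pi V^{-1}s$ is uncorrelated with $s$, and
\begin{equation}\label{excess}
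\alpha_0^2\Sigma=\Pi V^{-1}\Pi+\var(e).
\end{equation}
This proves $\Sigma\ge\Sigma_{QL}$.

If $a(Z)=0$, then $D=Q_1=\tilde V$, and Theorem~\ref{T1} gives (\ref{claim}).
If $v$ is a function of $Z$, then $D=Q_1$ and $\tilde V=Q_1+E(vaa^T)$. Thus
$Q_1^{-1}\ge\tilde V^{-1}\ge\tilde V^{-1}Q_1\tilde V^{-1}$. As $J$ has full
column rank, $\Sigma=\Sigma_{ZF}$ forces equality throughout, and then
$a(Z)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We first check the hypotheses of ZF. The vector $X$ is centered. On the
ellipse $x_1^2+(x_2-x_1)^2<1$ it has density
\[
(2\pi)^{-1}\{1-x_1^2-(x_2-x_1)^2\}^{-1/2}\ge(2\pi)^{-1},
\]
which we may define to be $1$ on the boundary. By Archimedes' theorem, $U_1$
is uniform on $[-1,1]$. By rotational invariance, for every unit $\gamma$ the
variable $\gamma^TX$ is uniform on $[-\ell,\ell]$, where
$0<\ell^2=(\gamma_1+\gamma_2)^2+\gamma_2^2\le3$. So the projected densities
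are constant on their supports, and all the required lower bounds hold with
any $c_0\le1/7$.

We have $E(U_2|U_1)=0$ and $E(U_2^2|U_1)=(1-U_1^2)/2$. These identities also
hold after any rotation of $(U_1,U_2)$, so $E(Y|\gamma^TX)$ is a polynomial of
degree at most two in $\gamma^TX$. Further, $v=1$ and $E(X|Z=z)=(z,z)^T$. This
verifies C1 and C2. The kernel, the normal errors and the bandwidths satisfy
C3--C5. Since $g'\ge1/2$ on $[-1,1]$, the matrices $V$ and $\tilde V$ are
positive definite, which is C6. Conditions A1--A5 hold for the same reasons,
and the values of $D$ below give A6.

Here $\alpha_0=1$, $\theta_0=0$, $J=(0,1)^T$ and $Z=U_1$. In case 1,
$q=b=U_1+U_2$ and $\eta=U_2$. Hence $\tilde V=2/3$ and $D=Q_1=1/3$, so that
\[
Q_1/D^2=3,\qquad Q_1/\tilde V^2=3/4.
\]
There is no bias term, since $g$ is affine. In case 2, $a(Z)=(1+Z/2)Z$ and
$\eta=(1+Z/2)U_2$. Hence $D=1/3+1/60=7/20$, $E(g''a)=1/12$ and $\mu_2=1/5$,
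which gives $\tau=-J/42$. Theorem~\ref{T1} yields both stated limits.

Finally, any roots satisfying (\ref{claim}) would be root-$n$ consistent. They
would lie in the ball of Theorem~\ref{T1} with probability tending to one,
contradicting these limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Keep $\xi$ and $e$ as above, so that $\var(e)=\Gamma$ by (\ref{excess}). For
Procedure~1, (\ref{ql}) and (\ref{linear}) give
\[
\hat\alpha\hat\gamma-\beta_0=\gamma_0\gamma_0^TV^{-1}\bar s+\bar\xi
+o_p(n^{-1/2})=V^{-1}\bar s+\bar e+o_p(n^{-1/2}).
\]
For Procedure~2, put $\delta=\hat\alpha_F\hat\gamma-\beta_0$. The same two
expansions give
\[
\Pi\delta=\bar\xi+o_p(n^{-1/2}),\qquad
\gamma_0^TV\delta=\gamma_0^T\bar s+o_p(n^{-1/2}+\|\delta\|).
\]
The linear map $\delta\mapsto(\Pi\delta,\gamma_0^TV\delta)$ is injective, so
$\delta=O_p(n^{-1/2})$. Since $\Pi B=\Pi$, $\Pi e=e$ and $\gamma_0^TVB=0$, the
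solution is $\delta=V^{-1}\bar s+B\bar e+o_p(n^{-1/2})$. Both limits now
follow from the central limit theorem and $E(es^T)=0$.
\end{proof}

\end{document}
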